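\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\title{The Fundamental Limit of Retrieval-Augmented In-Context Learning:\\ Exact Risk and Optimal Retrievers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retrieval-augmented generation (RAG) answers a query from $n$ examples chosen out of a corpus of $N$. Existing risk bounds mostly analyze one retriever, or postulate the law of the retrieved examples. We determine the smallest risk that \emph{any} retriever and \emph{any} reader can achieve in in-context linear regression with Gaussian inputs. For query $q$, input covariance $\Sigma$ and noise variance $\sigma^2$, it is $(1+o(1))\,q^\top(I+t\Sigma)^{-1}q$, where $\sigma^2t+\log\det(I+t\Sigma)=2n\log(N/n)$. At bounded signal-to-noise ratio the error term vanishes as $N/n\to\infty$, uniformly in the dimension, the covariance, the query and $n$. A retriever that makes one pass over the corpus attains this limit. We also find the limit for several corpora with different sizes, covariances and noise levels. For isotropic inputs we find the exact risk of the best $T$-round top-$k$ scheme for every $T$, and we show that one layer of linear attention is an optimal reader.
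\end{abstract}

\section{Introduction}

A RAG system has two parts~\cite{lewis}. A retriever selects a few items from a large corpus, and a reader predicts from them. The designer can enlarge the corpus~\cite{shao}, lengthen the context, improve the scoring function, retrieve in several rounds~\cite{trivedi}, mix sources of different quality, or strengthen the reader. To compare these options, one needs to know how well the best possible system performs.

Guo et al.~\cite{guo} proposed to study RAG as noisy in-context learning (ICL) of a linear function. They model retrieved inputs as independent Gaussian perturbations of the query, and they compute the risk of a pretrained linear attention layer. This risk plateaus as more examples are retrieved, which suggests that RAG has an intrinsic ceiling. Their model contains no corpus and no choice of retriever. It therefore leaves open which limits belong to retrieval itself and which belong to one implementation.

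We answer this question for Gaussian corpora. We keep the linear task and the noisy labels, let the retriever choose $n$ of $N$ examples, and optimize over all retrievers and readers. The optimal excess risk at the query $q$ is
\begin{equation}\label{eq:main}
R^*=(1+o(1))\;q^\top(I+t\Sigma)^{-1}q,\qquad\text{where}\qquad \sigma^2t+\log\det(I+t\Sigma)=2n\log\frac Nn .
\end{equation}
To leading order, the right side is twice the logarithm of the number of possible prompts. This budget is spent on two things: averaging out label noise, and cancelling the parts of the retrieved examples that are irrelevant to the query.

The paper makes four contributions.
\begin{itemize}
\item We prove \eqref{eq:main} with finite-sample error bounds and no assumption on the spectrum of $\Sigma$ (Theorem~\ref{thm:main}). A one-pass retriever matches exhaustive search over all $\binom Nn$ prompts. For isotropic inputs, the reader of~\cite{guo} attains the limit after one scalar is changed (Proposition~\ref{prop:lsa}).
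\item We determine the limit for several corpora of different quality (Theorem~\ref{thm:multi}), and the best split of the context when they share a covariance (Proposition~\ref{prop:mix}).
\item We determine the exact value of each round of top-$k$ retrieval for isotropic inputs, allowing arbitrary scoring functions and arbitrary reranking of the shortlists (Theorem~\ref{thm:rounds}). In the low-noise limit, the risk is inversely proportional to the budget with one round and exponentially small in it at the optimum.
\item For nonlinear tasks with any bounded kernel and any input law, we determine the optimal risk up to a factor of essentially $1+\mathrm{SNR}$. The same factor is a sharp bound on the gain from using more than one round (Proposition~\ref{prop:kernel}).
\end{itemize}

\section{Related Work}

\paragraph{Theory of Retrieval-Augmented Generation}
Linear regression with linear attention is a standard model of ICL~\cite{ahn,zhang}. Li, Rawat and Oymak~\cite{li} and Guo et al.~\cite{guo} add retrieval to it by prescribing how the examples correlate with the query. Lad and Hao~\cite{lad} study the noise model of~\cite{guo} under fine-tuning. Basu et al.~\cite{basu} bound the excess risk of trained retriever--predictor pairs. Zhu et al.~\cite{zhu} bound the risk of nearest-neighbor retrieval in nonparametric classification, and give a lower bound for the bias caused by a shifted corpus. Li and Long~\cite{lilong} discuss top-$k$ selection in Bayesian linear regression. To our knowledge, the optimal risk over all retrievers has not been determined before.

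\paragraph{In-context Retrieval and Experimental Design}
Choosing examples to predict at one point is a Bayesian form of $c$-optimal design~\cite{elfving}. H\"ubotter et al.~\cite{sift} show that nearest neighbors can be redundant, and prove a convergence rate for greedy reduction of the posterior variance. Mussmann~\cite{mussmann} bounds the approximation ratio of greedy design. Allison et al.~\cite{allison} analyze Gaussian process prediction from nearest neighbors. Our Proposition~\ref{prop:kernel} combines classical tools: bounded design measures~\cite{wynn}, the Jensen bound of Opper and Vivarelli~\cite{opper}, Maurey's sampling argument~\cite{pisier}, and priority sampling~\cite{duffield}.

\paragraph{Sparse Approximation and Source Coding}
Our proofs treat the prompt as a lossy code for the query, and the closest mathematical work is in this area. For noiseless isotropic dictionaries, matching pursuit~\cite{mallat} and related successive encoders reach the Gaussian rate-distortion bound~\cite{jeong,kontoyiannis,venkat}. This is the case $\sigma=0$, $\Sigma\propto I$ of \eqref{eq:main}, and we borrow from these works the idea of choosing one atom from each block. Harbuzova, Ordentlich and Polyanskiy~\cite{hop} show that an unstructured Gaussian codebook of exponential size achieves a log-determinant tradeoff. Their result corresponds to the upper bound in \eqref{eq:main} for $n=1$ and $\sigma=0$, with an additive error. We prove matching bounds for every $n$ and $\Sigma$, in the presence of label noise.

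The isotropic form of \eqref{eq:main} coincides with Oohama's formula for the Gaussian CEO problem~\cite{oohama}, although we use no reduction between the two problems. For several corpora we use rate splitting~\cite{rimoldi} and a nested union bound like the one for the generalized random energy model~\cite{derrida}.

\section{Problem Setup}

\paragraph{Notations}
Logarithms are natural and $[n]=\{1,\dots,n\}$. We write $\|r\|_A^2=r^\top Ar$, and $\|\cdot\|$ for the Euclidean and operator norms. For $b\in\R^K$ and $A\subseteq[K]$, let $b(A)=\sum_{k\in A}b_k$. The letter $C$ without a subscript denotes an absolute constant that may change between lines.

\paragraph{Corpus and Query}
The task is $\beta\sim\calN(0,I_d)$. The corpus consists of $N$ independent inputs $x_i\in\R^d$ with labels
\[
y_i=x_i^\top\beta+\epsilon_i,\qquad \epsilon_i\sim\calN(0,\sigma_i^2),\qquad\sigma_i>0 .
\]
The task, the inputs and the noises are independent, and their laws are known. The query $q\ne0$ is a fixed vector. A random independent query is handled by conditioning on it.

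\paragraph{Retriever and Reader}
A retriever sees $q$ and all the inputs. It places $n$ distinct examples in the prompt, one at a time, and may read each label once it has been placed. It cannot read the other labels, since otherwise it could compute the full-corpus prediction itself. A reader maps the prompt to a prediction $\hat y_q$. Both may be randomized and use unlimited computation. The optimal excess risk is
\[
R^*=\inf_{\text{retriever, reader}}\E(\hat y_q-q^\top\beta)^2 .
\]
For a weight vector $w$ and a set of indices $S$, define
\begin{equation}\label{eq:J}
J(w)=\Big\|q-\sum_iw_ix_i\Big\|^2+\sum_i\sigma_i^2w_i^2,\qquad R(S)=\min_{\operatorname{supp}w\subseteq S}J(w).
\end{equation}
The two terms of $J(w)$ are the squared bias and the variance of the prediction $\sum_iw_iy_i$. Lemma~\ref{lem:bayes} shows that $R^*=\E\min_{|S|=n}R(S)$, and that ridge regression is an optimal reader for every retriever.

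\paragraph{Additional In-context Examples}
The prompts in~\cite{guo} also contain $m$ ordinary demonstrations. Given these, $\beta$ has a posterior law $\calN(\mu,\Gamma)$ with $\Gamma\preceq I$. Replacing $(q,x_i,y_i)$ by $(\Gamma^{1/2}q,\Gamma^{1/2}x_i,y_i-x_i^\top\mu)$ gives the model above. Theorems~\ref{thm:main} and~\ref{thm:multi} allow arbitrary covariances, so they apply conditionally for every $m$, and to every Gaussian prior.

\section{Theoretical Analysis: Exact Risk of RAG}

We consider \textbf{uniform retrieval noise}, where all examples come from one source, and \textbf{non-uniform retrieval noise}, where the sources differ in quality. We then restrict the retriever to a few calls to a top-$k$ index.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Overview of the Results}
\begin{itemize}
\item (\emph{Uniform Noise}) To leading order, the corpus and the context matter only through $n\log(N/n)$.
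\item (\emph{Non-Uniform Noise}) A large corpus is better at cancelling irrelevant content, and a clean one is better at averaging noise. The best prompt can need both.
\item (\emph{Limited Rounds}) No scoring function can replace an additional round of retrieval.
\end{itemize}
\end{minipage}}
\end{center}

\paragraph{Roadmap}
Theorem~\ref{thm:main} gives the limit for one corpus, and Proposition~\ref{prop:lsa} shows that linear attention can attain it. Theorem~\ref{thm:multi} and Proposition~\ref{prop:mix} treat several corpora. Theorem~\ref{thm:rounds} and Proposition~\ref{prop:kernel} measure the value of multiple rounds. Appendix~\ref{app:prelim} contains the lemmas and Appendix~\ref{app:proofs} the remaining proofs.

\subsection{Uniform Retrieval Noise}

\begin{assumption}[Gaussian Corpus]\label{ass:one}
For all $i$, $x_i\sim\calN(0,\Sigma)$ and $\sigma_i=\sigma$, where $\Sigma\succeq0$ is arbitrary.
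\end{assumption}

Let $L=\log(N/n)$, and let $s=\tr\Sigma/\sigma^2$ be the signal-to-noise ratio of one label. Define
\[
\Phi(t)=\sigma^2t+\log\det(I+t\Sigma),\qquad f(t)=q^\top(I+t\Sigma)^{-1}q,\qquad F(b)=f(\Phi^{-1}(b)).
\]
The function $\Phi$ is an increasing bijection of $[0,\infty)$, so $F$ is nonincreasing.

\begin{theorem}[Optimal Risk of RAG]\label{thm:main}
There are absolute constants $C,L_0$ such that, under Assumption~\ref{ass:one}, for all $d,\Sigma,q,\sigma,n,N$ with $L\ge L_0$,
\begin{equation}\label{eq:sandwich}
F\big(2nL+Cn\log((1+s)L)\big)\;\le\;R^*\;\le\;F\big(2nL-Cn\log L\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:ratio}
\left|\log\frac{R^*}{F(2nL)}\right|\le\frac{C\log(2+s)\,\log((1+s)L)}{L}.
\end{equation}
The upper bound is achieved by the following retriever.
\end{theorem}

\paragraph{An Optimal Retriever}
Take $n$ disjoint blocks of $M=\lfloor N/n\rfloor$ examples. Set
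\[
\ell(M)=2\log M-4\log\log M,\qquad H_j=I+\Phi^{-1}\big((n-j)\ell(M)\big)\Sigma,\qquad r_0=q .
\]
For $j=1,\dots,n$, retrieve one example from block $j$ and update the residual query:
\begin{equation}\label{eq:alg}
x_{(j)}=\operatorname*{arg\,max}_{x\in\text{block }j}\frac{(r_{j-1}^\top H_j^{-1}x)^2}{\sigma^2+x^\top H_j^{-1}x},\qquad
c_j=\frac{r_{j-1}^\top H_j^{-1}x_{(j)}}{\sigma^2+x_{(j)}^\top H_j^{-1}x_{(j)}},\qquad r_j=r_{j-1}-c_jx_{(j)} .
\end{equation}
The reader outputs $\sum_jc_jy_{(j)}$, or the ridge prediction. If the corpus is stored in the eigenbasis of $\Sigma$, the scan takes $O(Nd)$ operations, as one exact nearest-neighbor scan does. The metric $H_j^{-1}$ discounts the errors that the remaining $n-j$ examples will be able to repair.

Theorem~\ref{thm:main} identifies the ceiling that is intrinsic to retrieval. It is set by the budget $n\log(N/n)$, so squaring $N/n$ is worth as much as doubling the context at fixed $N/n$. Each eigendirection of $\Sigma$ with eigenvalue $\lambda$ keeps a fraction $1/(1+t\lambda)$ of its prior risk, and the same $t$ serves every query. There is no upper limit on $N$. The theorem therefore also covers corpora that are exponentially large in $d$, which is the size needed to find the close neighbors postulated in~\cite{guo}.

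The proof rests on an exact identity (Lemma~\ref{lem:tail}). A single random example brings the risk down to $f(t)$ with probability $\Prob(g_0^2\ge\sigma^2t+\sum_j\mu_jg_j^2)$, where the $g_j$ are independent standard normals and the $\mu_j$ interlace the eigenvalues of $t\Sigma$. The query enters only through this interlacing. It follows that the progress made by one example, measured on the scale $\Phi$, stochastically dominates a $\chi^2_1$ variable. The best of $M$ examples thus gains about $2\log M$, and these gains add up along \eqref{eq:alg}. For a fixed set of $n$ examples, the same identity gives essentially a $\chi^2_n$ upper tail for the progress. A union bound over prompts then gives the lower bound.

The formula is especially simple in the following regime.

\begin{assumption}[Isotropic Limit]\label{ass:iso}
Assumption~\ref{ass:one} holds with $\Sigma=I/d$, $\|q\|=1$ and $\sigma>0$ fixed. Moreover $n,L,d\to\infty$ with $nL/d\to\rho\in(0,\infty)$.
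\end{assumption}

Here $n=o(d)$, so randomly sampled demonstrations have risk tending to $1$. After rescaling $t$ by $d$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:iso}
R^*\to\frac1{1+t_\infty},\qquad\text{where}\qquad \sigma^2t_\infty+\log(1+t_\infty)=2\rho .
\end{equation}
The linear self-attention reader of~\cite{guo} predicts $q^\top WX_S^\top y_S$, where the rows of $X_S$ are the inputs in the prompt. Its pretrained weight $W$ is a multiple of the identity.

\begin{proposition}[Linear Attention Attains the Limit]\label{prop:lsa}
Under Assumption~\ref{ass:iso}, let $S$ be chosen from the inputs by any retriever with $\E R(S)\to1/(1+t_\infty)$, for instance \eqref{eq:alg}. Then the excess risk of linear self-attention with $W=I/(1+\sigma^2(1+t_\infty))$ also tends to $1/(1+t_\infty)$.
\end{proposition}

Once the retriever is optimal, extra depth or nonlinearity in the reader brings no gain in this regime. The limiting risk tends to zero as $\rho$ grows, so this reader has no plateau when its scale is matched to the budget.

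\subsection{Non-Uniform Retrieval Noise}

The experiments of~\cite{guo} divide a fixed context between a small labeled dataset and a large noisy corpus, and they find that a mixture works best. We now solve the corresponding problem for any fixed number of sources.

\begin{assumption}[Several Corpora]\label{ass:multi}
There are $K$ corpora. Corpus $k$ has $N_k$ examples with inputs $\calN(0,\Sigma_k)$ and noise variance $\sigma_k^2$. The retriever takes $n_k$ examples from it, and the reader knows the source of each example.
\end{assumption}

For $t\in[0,\infty)^K$ and $A\subseteq[K]$, put
\[
E_A(t)=\sum_{k\in A}t_k\Sigma_k,\qquad \Phi_A(t)=\sum_{k\in A}\sigma_k^2t_k+\log\det(I+E_A(t)).
\]
For $b\in[0,\infty)^K$, define a compact region and its value by
\[
\calT(b)=\big\{t:\ \Phi_{[K]}(t)-\Phi_{A^c}(t)\le b(A)\text{ for all }A\subseteq[K]\big\},\qquad
F(b)=\min_{t\in\calT(b)}q^\top\big(I+E_{[K]}(t)\big)^{-1}q .
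\]
For $K=1$ this agrees with the earlier definition of $F$.

\begin{theorem}[Optimal Risk with Several Corpora]\label{thm:multi}
Fix $K$ and $s$. Consider any sequence of instances of Assumption~\ref{ass:multi} with $\tr\Sigma_k\le s\sigma_k^2$ for all $k$. Let $L_k=\log(N_k/n_k)$ and $b_k=2n_kL_k$. If $\min_kn_k\to\infty$, $\min_kL_k\to\infty$ and $\log\max_kb_k=o(\min_kb_k)$, then
\[
R^*/F(b)\to1 .
\]
\end{theorem}

The covariances need not commute, and the dimension and the query are unrestricted. The optimal retriever is again \eqref{eq:alg}, with a schedule of corpora and metrics obtained from a minimizer $t$. For the lower bound, a single union bound over prompts would give only the constraint $A=[K]$. We obtain the others by ordering the corpora according to the weight vector and taking a union bound at each level of this order.

When the corpora share a covariance, the best split is explicit. If each $n_k$ is a fixed positive fraction of the total $n$, then $L_k\sim\log(N_k/n)$, so we optimize with the $L_k$ held fixed.

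\begin{proposition}[Optimal Split of the Context]\label{prop:mix}
Suppose that $\Sigma_k=\Sigma$ for all $k$, and let $\iota(u)=\tr[\Sigma(I+u\Sigma)^{-1}]$. The minimum of $F(2n_1L_1,\dots,2n_KL_K)$ over real $n_k\ge0$ with sum $n$ equals $q^\top(I+u^*\Sigma)^{-1}q$, where
\[
\int_0^{u^*}\min_k\frac{\sigma_k^2+\iota(u)}{2L_k}\,du=n .
\]
An optimal $n_k$ is the part of this integral on which $k$ is the first minimizing index.
\end{proposition}

Take a small clean corpus and a large noisy one, so that $L_1<L_2$ and $\sigma_1<\sigma_2$. The large corpus is the strict minimizer exactly when $\iota(u)>\iota^*$, where $\iota^*=(L_1\sigma_2^2-L_2\sigma_1^2)/(L_2-L_1)$. The function $\iota$ decreases from $\tr\Sigma$ to $0$. If $0<\iota^*<\tr\Sigma$, a short context should therefore be filled from the large corpus, and every slot beyond a fixed threshold should go to the clean one. Otherwise one corpus is optimal at all context lengths.

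\subsection{Limited Retrieval Rounds}

The retriever \eqref{eq:alg} rewrites its query $n$ times. Practical systems call an index only a few times, and we model them as follows. Each example carries an independent uniform tag in $[0,1]$, which serves as its identifier and breaks ties. Fix an integer $D\ge1$.

\begin{assumption}[$T$-Round Retrieval]\label{ass:rounds}
In each of $T$ rounds, the retriever submits a measurable score function of the input and the tag. The function may depend on $q$ and on all earlier replies. The index returns the inputs and tags of the $Dn$ highest-scoring examples not returned before. At the end, the retriever selects $n$ of the returned examples by any rule, and their labels are revealed to the reader.
\end{assumption}

The case $T=1$ includes nearest-neighbor search, learned scores of any complexity, and diversity-based reranking of the shortlist. Let $R_T^*$ be the optimal risk over such retrievers and all readers.

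\begin{theorem}[Exact Value of $T$ Rounds]\label{thm:rounds}
Under Assumptions~\ref{ass:iso} and~\ref{ass:rounds}, for all fixed $T$ and $D$,
\[
R_T^*\to\frac1{1+t_T},\qquad\text{where}\qquad \sigma^2t_T+T\big((1+t_T)^{1/T}-1\big)=2\rho .
\]
\end{theorem}

The sequence $t_T$ increases strictly to $t_\infty$. Every additional round helps, and no finite number of rounds is optimal. The limit does not depend on $D$, so reranking a longer shortlist of size $O(n)$ gains nothing. As $\sigma\downarrow0$, the limiting risks become
\[
\frac1{1+2\rho}\ \text{ for one round},\qquad \Big(1+\frac{2\rho}T\Big)^{-T}\ \text{ for $T$ rounds},\qquad e^{-2\rho}\ \text{ at the optimum}.
\]
The reason is that examples found in the same round are essentially independent given the past. They can cancel irrelevant content from earlier rounds, but they cannot cancel each other's. The proof makes this precise for arbitrary scores by a transport argument.

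The ratio $(1+t_\infty)/(1+t_1)$ tends to $1+\sigma^{-2}=1+s$ as $\rho\to\infty$. Our last result shows that this is the largest possible gain, even for nonlinear tasks. Let $q$ and the $x_i$ be feature vectors in a separable Hilbert space, and replace $x^\top\beta$ by a centered Gaussian process with covariance $\langle x,x'\rangle$. This is Gaussian process regression with a general kernel.

\begin{proposition}[Arbitrary Kernels and Input Laws]\label{prop:kernel}
Let the $x_i$ be i.i.d.\ from any law $P$ with $\|x_i\|^2\le s\sigma^2$ almost surely, and let $\sigma_i=\sigma$. Write $\Sigma_\nu=\E_\nu[x\otimes x]$ and
\[
V=\inf\big\{\langle q,(I+n\Sigma_\nu/\sigma^2)^{-1}q\rangle:\ \nu\text{ a probability measure with }\nu\le(N/n)P\big\}.
\]
For all $1\le n\le N/D$,
\[
V\le R^*\le R_1^*\le(1+s)\big(1+\sqrt{2/n}\big)V .
\]
\end{proposition}

The factor $1+s$ between $R_1^*$ and $R^*$ cannot be improved. Indeed, $\log N=o(d)$ under Assumption~\ref{ass:iso}. Conditioning each input on $\|x\|^2\le1+\varepsilon$ then changes the law of the corpus by $o(1)$ in total variation, so \eqref{eq:iso} and Theorem~\ref{thm:rounds} still apply.

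\section{Conclusion and Limitations}

For linear tasks and Gaussian corpora, we have determined the optimal risk of retrieval and given a one-pass retriever that attains it. The formulas quantify the value of a larger corpus, a longer context, a cleaner source and an extra round.

The relative error in \eqref{eq:ratio} decays slowly, as $\log L/L$ at fixed $s$, and we do not determine the exact constant when $N/n$ is bounded. The optimal retriever uses the covariance and the noise level. Noise may depend on the source, but we do not treat the distance-dependent noise of~\cite{guo}. Theorem~\ref{thm:rounds} and Proposition~\ref{prop:lsa} are proved for isotropic inputs only. For general kernels, the exact constant inside the factor $1+s$ remains open. We report no experiments.

\appendix
\section{Technical Preliminaries}\label{app:prelim}

\paragraph{Standard Facts}
Let $\gamma_d=\calN(0,I_d)$, and let $A^h$ be the closed $h$-neighborhood of a closed set $A$.
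\begin{itemize}
\item Craig's formula~\cite{craig}: $\Prob(\chi_1^2\ge u)=\frac2\pi\int_0^{\pi/2}e^{-u/(2\sin^2\theta)}d\theta$ for $u\ge0$.
\item For $n\le d$, all singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt d$, except with probability $2e^{-u^2/2}$~\cite{davidson}.
\item By Gaussian isoperimetry~\cite{borell}, $\gamma_d(A)\ge e^{-a^2/2}$ implies $\gamma_d(A^{a+u})\ge1-e^{-u^2/2}$ for $a,u\ge0$.
\item Strassen's theorem~\cite{strassen}: if $\nu(A)\le\mu(A^h)+\eta$ for all closed $A$, then $\nu$ and $\mu$ have a coupling whose two points are within distance $h$ with probability at least $1-\eta$.
\item Talagrand's inequality~\cite{talagrand}: $W_2(\nu,\gamma_d)^2\le2\,\mathrm{KL}(\nu\|\gamma_d)$.
\end{itemize}

\begin{lemma}[Optimal Reader]\label{lem:bayes}
We have $R(S)=q^\top(I+\sum_{i\in S}\sigma_i^{-2}x_ix_i^\top)^{-1}q$. For a retriever with output $S$, the optimal reader is ridge regression and its risk is $\E R(S)$. Hence $R^*=\E\min_SR(S)$, where the minimum is over admissible prompts.
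\end{lemma}

\begin{proof}
The first identity follows by minimizing the quadratic \eqref{eq:J} and applying the Woodbury formula. Condition on the inputs and the retriever's random seed. Each selected index is then a function of the labels already read. The likelihood of $\beta$ is therefore proportional to $\prod_{i\in S}\exp(-(y_i-x_i^\top\beta)^2/2\sigma_i^2)$. So the posterior mean of $q^\top\beta$ is the ridge prediction, and its posterior variance is $R(S)$. Finally, a minimizer of $R(S)$ can be computed from the inputs alone.
\end{proof}

The lemma also holds in a Hilbert space, by restricting to the span of $q$ and the inputs.

\begin{lemma}[Progress of a Random Prompt]\label{lem:tail}
Under Assumption~\ref{ass:one}, suppose $\Sigma q\ne0$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and set $\Phi_{>n}(t)=\sigma^2t+\sum_{j>n}\log(1+t\lambda_j)$. For a fixed set $S$ of size $n$, there is almost surely a unique $\tau_S\in[0,\infty)$ with $R(S)=f(\tau_S)$. For all $t>0$:
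\begin{enumerate}
\item[(a)] If $n=1$, then $\Prob(\tau_S\ge t)\ge\Prob(\chi_1^2\ge\Phi(t))$.
\item[(b)] For every $n$ and every $\kappa\in(0,1)$, $\Prob(\tau_S\ge t)\le(1-\kappa)^{-n/2}e^{-\kappa\Phi_{>n}(t)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f$ decreases strictly from $\|q\|^2$ to $\|q_0\|^2$, where $q_0$ is the projection of $q$ on $\ker\Sigma$. The inputs lie in the range of $\Sigma$, so $R(S)\in(\|q_0\|^2,\|q\|^2]$ by Lemma~\ref{lem:bayes}. This defines $\tau_S$.

Put $v=(t\Sigma)^{1/2}q$ and $\zeta=v^\top(I+t\Sigma)^{-1}v=\|q\|^2-f(t)>0$. Write $\sqrt t\,X_S=G(t\Sigma)^{1/2}$ with $G$ standard Gaussian. Minimizing $J$ over the scale of $w$ gives
\begin{equation}\label{eq:rayleigh}
R(S)=\|q\|^2-\max_{w\ne0}\frac{(w^\top X_Sq)^2}{\sigma^2\|w\|^2+\|X_S^\top w\|^2}.
\end{equation}
Thus $\tau_S\ge t$ if and only if $-w^\top GBG^\top w\ge\sigma^2t\|w\|^2$ for some $w\ne0$, where $B=t\Sigma-vv^\top/\zeta$.

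By Cauchy--Schwarz, $(v^\top u)^2\le\zeta\,u^\top(I+t\Sigma)u$, with equality at $u=(I+t\Sigma)^{-1}v$. Hence the smallest eigenvalue of $B$ is exactly $-1$. By rank-one interlacing, its other eigenvalues satisfy $t\lambda_{j+1}\le\mu_j\le t\lambda_j$ for $1\le j<d$. In an eigenbasis of $B$, the columns of $G$ are independent vectors $g_0,\dots,g_{d-1}\sim\calN(0,I_n)$, and $-GBG^\top=g_0g_0^\top-\sum_{j\ge1}\mu_jg_jg_j^\top$. Therefore
\begin{equation}\label{eq:exact}
\tau_S\ge t\quad\Longleftrightarrow\quad g_0^\top\Big(\sigma^2tI_n+\sum_{j\ge1}\mu_jg_jg_j^\top\Big)^{-1}g_0\ge1 .
\end{equation}

(a) For $n=1$ the event is $g_0^2\ge U$, where $U=\sigma^2t+\sum_j\mu_jg_j^2$. For $\kappa\ge1$ we have $\log(1+\kappa\mu)\le\kappa\log(1+\mu)$, so
\[
\E e^{-\kappa U/2}=e^{-\kappa\sigma^2t/2}\prod_j(1+\kappa\mu_j)^{-1/2}\ge e^{-\kappa\Phi(t)/2}.
\]
Insert this in Craig's formula with $\kappa=1/\sin^2\theta$.

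(b) Put $a=\sigma^2t$ and $\Lambda=\operatorname{diag}(\mu_j)$. The matrix inverted in \eqref{eq:exact} is $aI+ZZ^\top$, where $Z$ has $n$ independent rows with law $\calN(0,\Lambda)$. It is rotation invariant in law and independent of $g_0$, so we may replace $g_0$ by $\|g_0\|e_1$. Let $z$ be the first row of $Z$, and let $Z'$ contain the other rows. The Schur complement formula gives
\[
\frac1{[(aI+ZZ^\top)^{-1}]_{11}}=a+z^\top(I-\Pi)z,\qquad \Pi=Z'^\top(aI+Z'Z'^\top)^{-1}Z'.
\]
Here $0\preceq\Pi\preceq I$, the rank of $\Pi$ is at most $n-1$, and $\Pi$ is independent of $z$. The matrix $\Lambda^{1/2}(I-\Pi)\Lambda^{1/2}$ is positive semidefinite. By Weyl's inequality, its $j$th largest eigenvalue is at least $\mu_{j+n-1}\ge t\lambda_{j+n}$ whenever $j+n\le d$. With independent standard normals $\xi_j$, it follows that
\[
\Prob(\tau_S\ge t)\le\Prob\Big(\chi_n^2\ge a+\sum_{j>n}t\lambda_j\xi_j^2\Big)\le(1-\kappa)^{-n/2}e^{-\kappa a/2}\prod_{j>n}(1+\kappa t\lambda_j)^{-1/2}.
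\]
The last step is Chernoff's bound with parameter $\kappa/2$. To conclude, use $\log(1+\kappa u)\ge\kappa\log(1+u)$ for $\kappa\le1$.
\end{proof}

\begin{lemma}[One Retrieval Step]\label{lem:step}
There is an absolute constant $M_0$ with the following property. Let $x_1,\dots,x_M\sim\calN(0,\Sigma)$ be independent, with $M\ge M_0$. Let $H\succ0$ and $\tau\ge0$ satisfy
\[
\sigma^2\tau+\log\det(H+\tau\Sigma)-\log\det H\le\ell(M).
\]
Then for every $r\in\R^d$,
\[
\E\min_{i\le M,\ c\in\R}\Big\{\sigma^2c^2+\|r-cx_i\|_{H^{-1}}^2\Big\}\le\|r\|^2_{(H+\tau\Sigma)^{-1}} .
\]
\end{lemma}

\begin{proof}
Multiplying all vectors by $H^{-1/2}$ reduces the claim to $H=I$. If $\Sigma r=0$, take $c=0$. Otherwise use the notation of Lemma~\ref{lem:tail} with $q=r$, and write $\ell=\ell(M)$. Increasing $\tau$ strengthens the claim, so assume $\Phi(\tau)=\ell$.

Let $Y$ be the maximum of $M$ independent $\chi_1^2$ variables, and let $\tau_Y=\Phi^{-1}(Y)$. The minimum in the lemma is $f(\max_i\tau_{\{i\}})$. By Lemma~\ref{lem:tail}(a), its mean is at most $\E f(\tau_Y)$. The map $u\mapsto f(1/u)$ is a nonnegative combination of the functions $u/(u+\lambda_j)$, so it is concave and nondecreasing. By Jensen's inequality, it suffices to prove $\E[\tau/\tau_Y]\le1$.

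Since $\Phi$ is concave, $\Phi(t)/t$ is nonincreasing. On the event $Y\ge\ell+1$, this gives $\tau/\tau_Y\le\ell/(\ell+1)$. Since $e^{\Phi(t)}$ is a power series with nonnegative coefficients, $(e^{\Phi(t)}-1)/t$ is nondecreasing. On the event $Y<\ell+1$, this gives
\[
\frac\tau{\tau_Y}\le\frac{\Phi^{-1}(\ell+1)}{\tau_Y}\le\frac{e^{\ell+1}-1}{e^Y-1}\le\frac{eM^2}Y .
\]
Let $p=\Prob(\chi_1^2\ge\ell+1)$. The standard Gaussian tail estimate gives $p\ge(\log M)^{3/2}/(CM)$ for large $M$. Also, $Y$ is at least the average of the first three variables, and $\E[1/\chi_3^2]=1$. Hence $\E[Y^{-1};Y<\ell+1]\le3(1-p)^{M-3}$, and
\[
\E[\tau/\tau_Y]\le1-\frac1{\ell+1}+3eM^2\exp\big(-(\log M)^{3/2}/C\big).
\]
This is at most $1$ for all large $M$.
\end{proof}

The next two lemmas concern several corpora. A \emph{staircase} is a path from $t$ to $0$ made of finitely many moves, each of which lowers one coordinate. Its \emph{charge} to corpus $k$ is the total decrease of $\Phi_{[K]}$ during the moves of coordinate $k$. We use the identity
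\begin{equation}\label{eq:Psi}
\Psi_A(t):=\Phi_{[K]}(t)-\Phi_{A^c}(t)=\sum_{k\in A}\sigma_k^2t_k+\log\det\Big(I+E_A^{1/2}(I+E_{A^c})^{-1}E_A^{1/2}\Big).
\end{equation}
It shows that $\Psi_A$ is nonincreasing in the coordinates outside $A$. In particular, $A\mapsto\Phi_A(t)$ is submodular.

\begin{lemma}[Rate Splitting]\label{lem:stair}
We have $t\in\calT(b)$ if and only if some staircase from $t$ charges at most $b_k$ to each $k$. In that case the staircase can be chosen to move each coordinate at most $K$ times.
\end{lemma}

\begin{proof}
Along a staircase, a move inside $A$ lowers $\Psi_A$ by exactly its charge, and a move outside $A$ does not lower $\Psi_A$. Since $\Psi_A(0)=0$, charges at most $b$ imply $\Psi_A(t)\le b(A)$.

For the converse we induct on $K$, allowing any positive definite base matrix in place of $I$. The case $K=1$ takes one move. For $K>1$, lower $t_K$ continuously and subtract the charge from $b_K$. Constraints with $K\in A$ keep their slack. Stop as soon as $t_K=0$, or as soon as the constraint for some nonempty $A\not\ni K$ is tight. In the first case, apply the induction hypothesis to the other coordinates.

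In the second case, first apply it to the coordinates in $A$, with $E_{A^c}$ added to the base matrix. The constraints of this subproblem are $\Psi_{A'}\le b(A')$ for $A'\subseteq A$, and they hold. Then apply it to the coordinates in $A^c$, with the original base matrix. For $A'\subseteq A^c$, the required constraint follows from tightness:
\[
\Phi_{A^c}-\Phi_{A^c\setminus A'}=\Psi_{A\cup A'}-\Psi_A\le b(A').
\]
Each subproblem has at most $K-1$ coordinates, which gives the bound on the number of moves.
\end{proof}

\begin{lemma}[Continuity in the Budget]\label{lem:cont}
If $\tr\Sigma_k\le s\sigma_k^2$ for all $k$ and $0<\varepsilon<1/(1+s)$, then $F((1-\varepsilon)b)\le F(b)/(1-\varepsilon(1+s))$.
\end{lemma}

\begin{proof}
Let $c=1-\varepsilon(1+s)$. The log-determinant in \eqref{eq:Psi} does not increase when $t$ is replaced by $ct$. It is also at most $\tr E_A\le s\sum_{k\in A}\sigma_k^2t_k$. Hence
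\[
\Psi_A(ct)\le\Psi_A(t)-(1-c)\sum_{k\in A}\sigma_k^2t_k\le(1-\varepsilon)\Psi_A(t).
\]
So $c\,\calT(b)\subseteq\calT((1-\varepsilon)b)$. Finally, $(I+cE_{[K]})^{-1}\preceq c^{-1}(I+E_{[K]})^{-1}$.
\end{proof}

\begin{lemma}[Selection Is a Short Displacement]\label{lem:couple}
Let $\nu$ be a probability measure with $\nu\le e^L\gamma_d$. There are random vectors $g\sim\gamma_d$ and $\delta$ with $g+\delta\sim\nu$ and $\E(\|\delta\|^2-2L)_+=o(L)$ as $L\to\infty$, uniformly in $d$ and $\nu$.
\end{lemma}

\begin{proof}
Let $\eta=1/L$ and $h=\sqrt{2(L+\log L)}+\sqrt{2\log L}$. If $\nu(A)>\eta$, then $\gamma_d(A)\ge\eta e^{-L}$, and isoperimetry gives $\gamma_d(A^h)\ge1-\eta$. Thus $\nu(A)\le\gamma_d(A^h)+\eta$ for all closed $A$. By Strassen's theorem there is a coupling $(1-\eta)\pi_1+\eta\pi_2$ in which $\pi_1$ is supported on pairs at distance at most $h$.

The marginals of $\pi_2$ have densities at most $e^L/\eta$ and $1/\eta$ with respect to $\gamma_d$. By Talagrand's inequality and the triangle inequality, their $W_2$ distance is at most $h$. Replace $\pi_2$ by an optimal coupling of these marginals. Then $\E(\|\delta\|^2-2L)_+\le h^2-2L+\eta h^2=o(L)$.
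\end{proof}

The coupling can be chosen measurably in $\nu$, by taking an optimal transport plan for the continuous cost $(\|\delta\|^2-2L)_+$~\cite[Corollary~5.22]{villani}.

\section{Proofs for RAG}\label{app:proofs}

We give the proofs in the order of the main text.

\subsection{Uniform Retrieval Noise}

\subsubsection{Optimal Risk}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} The pair $(x_{(j)},c_j)$ in \eqref{eq:alg} minimizes $\sigma^2c^2+\|r_{j-1}-cx\|^2_{H_j^{-1}}$ over block $j$ and $c\in\R$. This block is independent of $r_{j-1}$. By construction $H_{j-1}=H_j+\tau\Sigma$, where $\tau$ satisfies the condition of Lemma~\ref{lem:step} with equality for $H=H_j$. Hence
\[
\E\big[\sigma^2c_j^2+\|r_j\|^2_{H_j^{-1}}\big]\le\E\|r_{j-1}\|^2_{H_{j-1}^{-1}} .
\]
Sum over $j$ and use $H_n=I$. The risk of the prediction $\sum_jc_jy_{(j)}$ is
\[
\E\Big[\|r_n\|^2+\sigma^2\sum_jc_j^2\Big]\le\|q\|^2_{H_0^{-1}}=F(n\ell(M)).
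\]
Since $\ell(M)\ge2L-C\log L$, the upper bound follows.

\emph{Lower bound.} If $\Sigma q=0$, then $R^*$ and $F$ both equal $\|q\|^2$. Otherwise let $\tau=\max_{|S|=n}\tau_S$. Since $f$ is convex, $R^*=\E f(\tau)\ge f(\E\tau)$. Put $\kappa=1-1/L\ge1/2$ and
\[
b_0=\frac2\kappa\Big(n(L+1)+\frac n2\log L+\log(1+s)\Big),\qquad t_0=\Phi_{>n}^{-1}(b_0).
\]
We have $\binom Nn\le e^{n(L+1)}$ and $\Phi_{>n}'\ge\sigma^2$. Lemma~\ref{lem:tail}(b) and a union bound give
\[
\Prob(\tau\ge t_0+u)\le\frac{e^{-\kappa\sigma^2u/2}}{1+s}\quad(u\ge0),\qquad\text{so}\qquad \E\tau\le t_0+\frac4{\sigma^2(1+s)} .
\]
Since $\Phi'\le\sigma^2(1+s)$, we get $\Phi(\E\tau)\le\Phi(t_0)+4$. By concavity of the logarithm and $\sigma^2t_0\le b_0$,
\[
\Phi(t_0)\le b_0+n\log\Big(1+\frac{t_0\tr\Sigma}n\Big)\le b_0+n\log\Big(1+\frac{sb_0}n\Big).
\]
As $b_0\le2nL+Cn\log((1+s)L)$, it follows that $\Phi(\E\tau)\le2nL+Cn\log((1+s)L)$. This proves \eqref{eq:sandwich}.

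\emph{Relative error.} We may assume $s>0$. For $0\le u\le s^2$,
\[
\log(1+u)\le(1+\log(1+u))\frac u{1+u}\le(1+2\log(1+s))\frac u{1+u}.
\]
For $u>s^2$, $\log(1+u)\le\sqrt u\le u/s$. Apply these bounds to $u=t\lambda_j$ and use $\sum_jt\lambda_j=s\sigma^2t$. This gives $\Phi(t)\le(2+2\log(1+s))\,t\Phi'(t)$. Also $|tf'(t)|\le f(t)$. Hence $|d\log F/d\log b|\le2+2\log(1+s)$, and \eqref{eq:ratio} follows from \eqref{eq:sandwich}.
\end{proof}

\subsubsection{Optimality of Linear Attention}

\begin{proof}[Proof of Proposition~\ref{prop:lsa}]
Write $t=t_\infty$ and $\eta=1/(1+\sigma^2(1+t))$. For a set $S$ of size $n$ and a unit vector $v\in\R^n$, let
\[
g=X_Sq,\qquad\alpha=v^\top g,\qquad\omega=\|(I-qq^\top)X_S^\top v\|^2 .
\]
Given the inputs, linear attention has risk $J(\eta g)$. We show that $\eta g$ is close to the minimizer of $J$ on $S$.

The singular value bound gives
\begin{equation}\label{eq:op}
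\Prob\Big(\max_{|S|=n}\|X_S\|>2+u\Big)\le2e^{n(L+1)-du^2/2}.
\end{equation}
So every moment of $\max_S\|X_S\|$ stays bounded. For fixed $(S,v)$, the variables $d\|g\|^2\sim\chi_n^2$ and $d\omega\sim\chi_{d-1}^2$ are independent. For $\kappa\in(0,1)$ and $\theta\ge0$,
\[
\E e^{d(\kappa\|g\|^2-\theta\omega)/2}=(1-\kappa)^{-n/2}(1+\theta)^{-(d-1)/2}.
\]
Take a union bound over all $S$ and over an $\varepsilon$-net of the unit sphere, which has $e^{O(n)}=e^{o(d)}$ points. Moving $v$ to the net changes $\omega$ by at most $2\varepsilon\|X_S\|^2$. Letting $\varepsilon\downarrow0$ and $\kappa\uparrow1$, we obtain for each fixed $\theta\ge0$, uniformly in $(S,v)$,
\begin{equation}\label{eq:rigid}
\alpha^2\le\|g\|^2\le2\rho+\theta\omega-\log(1+\theta)+o_P(1).
\end{equation}

Now take the retrieved set $S$, and let $v$ attain the maximum in \eqref{eq:rayleigh}. Then $R(S)=1/(1+\tau)$ with $\tau=\alpha^2/(\sigma^2+\omega)$. For $\theta=t$, the right side of \eqref{eq:rigid} is $t(\sigma^2+\omega)+o_P(1)$, so $\tau\le t+o_P(1)$. Together with $\E R(S)\to1/(1+t)$, this forces $\tau\to t$ in probability. Therefore $\alpha^2=t(\sigma^2+\omega)+o_P(1)$, and
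\[
\|g-\alpha v\|^2=\|g\|^2-\alpha^2=o_P(1).
\]
Substituting the value of $\alpha^2$ in \eqref{eq:rigid} gives $(\theta-t)\omega\ge\log\frac{1+\theta}{1+t}-o_P(1)$. Taking $\theta$ close to $t$ on either side shows that $\omega\to1/(1+t)$. Hence $\sigma^2+\omega+\alpha^2\to1/\eta$ in probability.

The minimizer of $J$ on $S$ is $w^*=\alpha v/(\sigma^2+\omega+\alpha^2)$, so $\|w^*-\eta g\|=o_P(1)$. It follows that
\[
0\le J(\eta g)-R(S)\le(\sigma^2+\|X_S\|^2)\|w^*-\eta g\|^2=o_P(1).
\]
Since $J(\eta g)$ is bounded by a fixed polynomial in $\|X_S\|$, \eqref{eq:op} gives convergence of the expectations.
\end{proof}

\subsection{Non-Uniform Retrieval Noise}

\subsubsection{Optimal Risk}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Fix a small $\varepsilon>0$. We prove that eventually
\[
(1-o(1))(1-\varepsilon)F((1+\varepsilon)b)\le R^*\le F((1-\varepsilon)b).
\]
The theorem then follows from Lemma~\ref{lem:cont} by letting $\varepsilon\downarrow0$.

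\emph{Upper bound.} Let $t$ attain $F((1-\varepsilon)b)$, and take the staircase of Lemma~\ref{lem:stair}. Let $\ell_k=\ell(\lfloor N_k/n_k\rfloor)=(2-o(1))L_k$. Cut the moves of coordinate $k$ into pieces of charge at most $\ell_k$. This needs at most $(1-\varepsilon)b_k/\ell_k+K$ pieces, which is eventually at most $n_k$.

For each piece in order, perform step \eqref{eq:alg} on a fresh block of $\lfloor N_k/n_k\rfloor$ examples of the corresponding corpus. Use the noise level $\sigma_k$, and let $H$ be the value of $I+E_{[K]}$ at the end of the piece. Lemma~\ref{lem:step} applies to every piece. Telescoping as in Theorem~\ref{thm:main} bounds the risk by $q^\top(I+E_{[K]}(t))^{-1}q$. Unused slots are filled arbitrarily and given weight zero.

\emph{Lower bound.} Write $b'=(1+\varepsilon)b$ and $F'=F(b')>0$. Let $X_k$ be the input matrix of corpus $k$, and let $w_k\in\R^{N_k}$ be its weights. We show that $\min_SR(S)>(1-\varepsilon)F'$ with probability tending to one.

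\emph{Step 1: rounding the weights.} If $x\sim\calN(0,\Sigma_k)$ and $\Sigma_k\ne0$, Jensen's inequality gives $\E\exp(\|x\|^2/(4\tr\Sigma_k))\le\sqrt2$. So the probability that some $n_k$ inputs of corpus $k$ have squared norms summing to more than $8n_kL_k\tr\Sigma_k$ is at most $\exp(n_k(L_k+1)+n_k/2-2n_kL_k)\to0$. Outside these events, every set $S_k$ of $n_k$ examples from corpus $k$ satisfies
\[
\sum_{i\in S_k}(\sigma_k^2+\|x_i\|^2)\le(1+8sL_k)n_k\sigma_k^2 .
\]
Put $U_k=K(1+8sL_k)/\varepsilon$ and $\eta_k^2=F'/(n_kU_k\sigma_k^2)$. Suppose that some $w$ supported on an admissible prompt has $J(w)\le(1-\varepsilon)F'$. Round each entry of $w_k$ to an adjacent point of $\eta_k\mathbb Z$, independently and without bias. Each rounding has variance at most $\eta_k^2/4$, so the mean of $J$ increases by at most $\varepsilon F'/4$. Hence some rounded vector has $J<F'$. Its components belong to the deterministic sets
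\[
\mathcal W_k=\big\{w_k\in\eta_k\mathbb Z^{N_k}:\ |\operatorname{supp}w_k|\le n_k,\ \|w_k\|^2\le\eta_k^2n_kU_k\big\}.
\]
It remains to show that $J\ge F'$ on $\prod_k\mathcal W_k$ with probability tending to one.

The number of $z\in\mathbb Z^n$ with $\|z\|^2\le nU$ is at most $e^n(\sum_{j\in\mathbb Z}e^{-j^2/U})^n\le(e(1+\sqrt{\pi U}))^n$. Therefore
\[
2\log|\mathcal W_k|\le2n_kL_k+O(n_k\log L_k)=(1+o(1))b_k .
\]
The profile $a=(\|w_1\|^2,\dots,\|w_K\|^2)$ takes at most $Q=\prod_k(1+n_kU_k)$ values, and $\log Q=o(\min_kb_k)$.

\emph{Step 2: ordering the corpora.} Fix a profile $a$. If $a=0$, then $J=\|q\|^2\ge F'$. Otherwise discard the corpora with $a_k=0$ and set $t_k=0$ for them. This is harmless, because a feasible point for the remaining corpora stays in $\calT(b')$ when padded with zeros. So assume that all $a_k$ are positive.

Consider the submodular function $h(A)=\Phi_A(t)-b'(A)$. Start at $t=\theta a$, with $\theta$ so large that $h(A)>0$ for all nonempty $A$, and with no frozen coordinates. Lower $\theta$, keeping $t_k=\theta a_k$ for the unfrozen $k$, until $h(A)=0$ for some set $A$ that contains an unfrozen coordinate. This happens at a positive $\theta$, since an unfrozen singleton has $h=-b'_k<0$ at $\theta=0$. Freeze the coordinates in $A$ and repeat.

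Throughout this process $h\ge0$. By submodularity, a union of zeros of $h$ is again a zero, so the frozen set is always a zero of $h$. We obtain a chain and thresholds
\[
\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_p=[K],\qquad\theta_1\ge\dots\ge\theta_p>0,
\]
with $h(A_j)=0$, and with $t_k=\theta_ja_k$ for $k\in B_j:=A_j\setminus A_{j-1}$. Since $h\ge0$ and $h([K])=0$, the final $t$ lies in $\calT(b')$. Put $H_j=I+E_{A_j}(t)$. Then $\|q\|^2_{H_p^{-1}}\ge F'$, and
\begin{equation}\label{eq:tight}
b'(B_j)=\theta_j\sum_{k\in B_j}\sigma_k^2a_k+\log\frac{\det H_j}{\det H_{j-1}} .
\end{equation}
All of these objects are deterministic functions of $a$.

\emph{Step 3: a nested union bound.} Fix $w$ with profile $a$. The vectors $z_j=\sum_{k\in B_j}X_k^\top w_k$ are independent, with laws $\calN(0,(H_j-H_{j-1})/\theta_j)$. Define $r_p=q$, $r_{j-1}=r_j-z_j$, and
\[
D_j=\theta_j\Big(\|r_j\|^2_{H_j^{-1}}-\|r_{j-1}\|^2_{H_{j-1}^{-1}}\Big)+\log\frac{\det H_j}{\det H_{j-1}} .
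\]
The quantity $e^{D_j/2}$ is the density of $\calN(0,H_{j-1}/\theta_j)$ at $r_j-z_j$, divided by the density of $\calN(0,H_j/\theta_j)$ at $r_j$. By Gaussian convolution, its mean given $z_{j+1},\dots,z_p$ is $1$. Markov's inequality gives
\[
\Prob\Big(\sum_{i\ge j}D_i>\sum_{i\ge j}b'(B_i)\Big)\le\exp\Big(-\frac12\sum_{i\ge j}b'(B_i)\Big).
\]
For given $a$, this event depends only on the $w_k$ with $k\in B_j\cup\dots\cup B_p$. Take a union bound over these components, over $j$ and over $a$. The total probability is at most $KQ\exp(-(\varepsilon/2-o(1))\min_kb_k)$, which tends to zero.

Outside this event, $\sum_{i\ge j}(b'(B_i)-D_i)\ge0$ for all $w\in\prod_k\mathcal W_k$ and all $j$. The numbers $1/\theta_j$ are positive and nondecreasing. Summation by parts and \eqref{eq:tight} give
\[
0\le\sum_{j=1}^p\frac{b'(B_j)-D_j}{\theta_j}=\sum_k\sigma_k^2a_k+\|r_0\|^2-\|q\|^2_{H_p^{-1}}\le J(w)-F'. \qedhere
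\]
\end{proof}

\subsubsection{Optimal Split of the Context}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
The objective $q^\top(I+u\Sigma)^{-1}q$ depends only on $u=\sum_kt_k$ and is nonincreasing in it. Along a staircase, lowering $u$ by $du$ through coordinate $k$ has charge $(\sigma_k^2+\iota(u))\,du$, and so uses $(\sigma_k^2+\iota(u))\,du/(2L_k)$ slots. By Lemma~\ref{lem:stair}, no split of $n$ slots allows $u>u^*$.

Conversely, use the first minimizing index at each level $u\in[0,u^*]$. The $K$ costs are affine functions of the monotone quantity $\iota(u)$, so this index changes finitely many times. This defines a staircase with the stated $n_k$, and Lemma~\ref{lem:stair} shows that its starting point is feasible.
\end{proof}

\subsection{Limited Retrieval Rounds}

\subsubsection{Exact Value of \texorpdfstring{$T$}{T} Rounds}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
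Given $\rho_1,\dots,\rho_T\ge0$, define $v_T=0$ and
\[
v_{j-1}=v_j+\frac{2\rho_j}{\sigma^2+1/(1+v_j)} .
\]
Minimizing a quadratic in $a$ shows that for every $x\ge0$,
\begin{equation}\label{eq:dp}
\min_{a\ge0}\left\{\frac{(x-\sqrt{2\rho_j}\,a)_+^2+a^2}{1+v_j}+\sigma^2a^2\right\}=\frac{x^2}{1+v_{j-1}},
\end{equation}
and that the minimizer satisfies $\sqrt{2\rho_j}\,a\le x$. By the AM--GM inequality,
\begin{equation}\label{eq:amgm}
2\sum_j\rho_j=\sigma^2v_0+\sum_j\Big(\frac{1+v_{j-1}}{1+v_j}-1\Big)\ge\sigma^2v_0+T\big((1+v_0)^{1/T}-1\big),
\end{equation}
with equality when the ratios are all equal. Risks $R(S)$ lie in $[0,1]$, so it suffices to prove bounds in probability.

\emph{Upper bound.} Choose the $\rho_j$ so that $1+v_j=(1+t_T)^{1-j/T}$. Then $\sum_j\rho_j=\rho$. Let $n_j=\lfloor n\rho_j/\rho\rfloor$, and use the tags to divide the corpus into $T$ parts of size $(1+o_P(1))N/T$. Set $r_0=q$. In round $j$, give score $\exp(r_{j-1}^\top x)$ to the examples in part $j$ and score $0$ to the others. Keep the top $n_j$ examples, and let $\bar x_j$ be the sum of their inputs divided by $\sqrt{n_j}$.

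Among $(1+o(1))N/T$ independent standard normals, the largest $n_j$ have average $(1+o_P(1))\sqrt{2L}$. Indeed, for fixed $\varepsilon\in(0,1)$, far more than $n$ of them exceed $(1-\varepsilon)\sqrt{2L}$, while their total excess over $\sqrt{2L}$ has mean $O(n)$. Given the tags, part $j$ is independent of $r_{j-1}$. So the component of $\bar x_j$ along $r_{j-1}$ is $\sqrt{2\rho_j}+o_P(1)$. The orthogonal component is unaffected by the selection and has squared norm $1+o_P(1)$.

Set $r_j=r_{j-1}-a_j\bar x_j$, where $a_j$ attains \eqref{eq:dp} for $x=\|r_{j-1}\|$. Telescoping gives $\|r_T\|^2+\sigma^2\sum_ja_j^2=1/(1+t_T)+o_P(1)$. The left side is $J(w)$ for weights supported on at most $n$ returned examples.

\emph{Lower bound.} We may condition on the retriever's seed. We then reveal slightly more than the index does, in order to obtain conditional independence.

\emph{Step 1: revealing the corpus.} Let $M=Dn$ and $p=2M/N$. In round $j$, order the pairs (input, tag) by score and then by tag. Let $A_j$ be the top portion of the complement of $A_1\cup\dots\cup A_{j-1}$ that has probability exactly $p$. It exists because the tag has no atoms. Reveal all $m_j$ examples in $A_j$.

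If $m_1,\dots,m_j\ge M$, then by induction every example returned up to round $j$ has been revealed. Indeed, each unrevealed example is outranked by the $m_j$ examples in $A_j$, none of which was returned earlier. The next score is thus a function of the revealed data. If some count falls below $M$, use a constant score to define the later sets.

Given the data revealed before round $j$, the remaining examples are i.i.d., conditioned to avoid $A_1\cup\dots\cup A_{j-1}$. Hence $m_j$ is binomial with parameters $N-\sum_{i<j}m_i$ and $p/(1-(j-1)p)$, and these depend on the past only through the counts. The counts are therefore multinomial, and all lie in $[M,3M]$ with probability tending to one. Condition on such counts. Given the earlier rounds, the examples revealed in round $j$ are still i.i.d., conditioned to lie in $A_j$. The law of $\sqrt d\,x_i$ is then at most $\gamma_d/p\le e^L\gamma_d$.

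\emph{Step 2: separating displacement from fresh noise.} Apply Lemma~\ref{lem:couple} independently to each revealed example, round by round, to write $\sqrt d\,x_i=g_i+\delta_i$. The $g_i$ are i.i.d.\ standard Gaussian vectors. Moreover, $g_i$ is independent of $\delta_{i'}$ whenever $i'\ne i$ belongs to the same or an earlier round. There are $O(n)$ revealed examples, so
\begin{equation}\label{eq:excess}
\sum_i(\|\delta_i\|^2-2L)_+=o_P(nL)=o_P(d).
\end{equation}
Let $G_j$ and $\Delta_j$ have rows $g_i/\sqrt d$ and $\delta_i/\sqrt d$ from round $j$, and let $G$ stack all the $G_j$. We claim that
\begin{equation}\label{eq:orth}
\|GG^\top-I\|=o_P(1),\qquad\|Gq\|=o_P(1),\qquad\|\Delta_kG_j^\top\|=o_P(1)\quad\text{for }k\le j .
\end{equation}
The first two statements hold because $G$ has $o(d)$ rows. For the third, an entry $\delta_{i'}^\top g_i/d$ with $i'\ne i$ has second moment at most $3L/d^2$ for large $L$. The squares of all such entries have total mean $O(n^2L/d^2)=o(1)$. The remaining entries form a diagonal matrix of norm at most $\|G\|\max_i\|\delta_i\|/\sqrt d$. This is $o_P(1)$ by \eqref{eq:excess} and $L=o(d)$.

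\emph{Step 3: bounding every prompt.} Let $S$ be any set of $n$ revealed examples, with $n_j$ from round $j$, and put $\rho_j=n_jL/d$. Let $w$ minimize $J$ on $S$, so that $\|w\|\le1/\sigma$. Write $w_j$ for its part in round $j$, and set
\[
a_j=\|w_j\|,\qquad r_0=q,\qquad r_j=r_{j-1}-\Delta_j^\top w_j-G_j^\top w_j .
\]
All error terms below are uniform in $S$. By Cauchy--Schwarz and \eqref{eq:excess}, $\|\Delta_j^\top w_j\|\le\sqrt{2\rho_j}\,a_j+o_P(1)$. By \eqref{eq:orth},
\[
\|r_j\|^2=\|r_{j-1}-\Delta_j^\top w_j\|^2+a_j^2+o_P(1)\ge\big(\|r_{j-1}\|-\sqrt{2\rho_j}\,a_j\big)_+^2+a_j^2-o_P(1).
\]
Now \eqref{eq:dp} gives
\[
\frac{\|r_j\|^2}{1+v_j}+\sigma^2a_j^2\ge\frac{\|r_{j-1}\|^2}{1+v_{j-1}}-o_P(1).
\]
Summing over $j$ yields $R(S)\ge1/(1+v_0)-o_P(1)$. Since $\sum_j\rho_j=nL/d\to\rho$, \eqref{eq:amgm} gives $v_0\le t_T+o(1)$. Lemma~\ref{lem:bayes} completes the proof.
\end{proof}

\subsubsection{Arbitrary Kernels and Input Laws}

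\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
\emph{Lower bound.} For a retriever with output $S$, let $\nu(A)=\E|\{i\in S:x_i\in A\}|/n$. This is a probability measure with $\nu\le(N/n)P$. By Lemma~\ref{lem:bayes}, every fixed $u$ satisfies
\[
R(S)\ge2\langle u,q\rangle-\|u\|^2-\sigma^{-2}\sum_{i\in S}\langle u,x_i\rangle^2 .
\]
Take expectations and maximize over $u$. This gives $\E R(S)\ge V_\nu:=\langle q,(I+n\Sigma_\nu/\sigma^2)^{-1}q\rangle\ge V$.

\emph{Upper bound.} Fix an admissible $\nu$, and let $h=(n/N)\,d\nu/dP\in[0,1]$. Use the score $h(x)/\text{tag}$. The number $B$ of examples with score at least $1$ is binomial with parameters $N$ and $n/N$. Given that its score is at least $1$, an example has input law $\nu$, and $\text{tag}/h(x)$ is uniform and independent of $x$. So given $B$, the top $k=\min(n,B)$ inputs are i.i.d.\ from $\nu$.

Put $c=\sigma^2(1+s)$ and $u=(I+k\Sigma_\nu/c)^{-1}q$. Give these $k$ examples the weights $w_i=\langle u,x_i\rangle/c$. Then $\E[\sum_iw_ix_i\mid B]=q-u$. Bounding each variance by a second moment gives
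\[
\E[J(w)\mid B]\le\|u\|^2+\frac k{c^2}\,\E_\nu\big[\langle u,x\rangle^2(\|x\|^2+\sigma^2)\big]\le\|u\|^2+\frac kc\langle u,\Sigma_\nu u\rangle=\langle q,u\rangle .
\]
Every eigenvalue $\lambda$ of $\Sigma_\nu/\sigma^2$ lies in $[0,s]$, and therefore satisfies
\[
\frac{1+n\lambda}{1+k\lambda/(1+s)}\le\frac{(1+s)(1+ns)}{1+(k+1)s}\le(1+s)\frac{n+1}{k+1}.
\]
Thus $\langle q,u\rangle\le(1+s)\frac{n+1}{k+1}V_\nu$. Finally, $\E(B-n)^2\le n$ and $\E(B+1)^{-2}\le2\,\E[((B+1)(B+2))^{-1}]\le2/n^2$. By Cauchy--Schwarz,
\[
\E\frac{n+1}{k+1}=1+\E\frac{(n-B)_+}{B+1}\le1+\sqrt{2/n}.
\]
Taking the infimum over $\nu$ proves the claim.
\end{proof}

\end{document}
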